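\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Id}{\mathbf I}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{A sharp Vapnik--Chervonenkis theorem for diffusions\\ with arbitrarily correlated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $N$ diffusion paths whose Brownian motions have an arbitrary correlation matrix $R$. For every $R$ and every $d\geq 3$, we determine the worst expected uniform deviation of their empirical measure over classes of Vapnik--Chervonenkis dimension $d$. The formula is explicit and exact up to universal constants, and half-spaces attain it. It gives a necessary and sufficient condition on $R$ for the rate $\sqrt{d/N}$ of independent data. We also prove that, for any bounded class of functions, the sample is as good as the least favorable independent sample of size $N/\|R\|_{\op}$. No sparsity, stationarity, mixing or invertibility is assumed. Risk bounds for two nonparametric drift estimators follow.
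\end{abstract}

\section{Introduction}
Our model is that of Comte and Marie \cite{CM}. Let $R$ be an $N\times N$ correlation matrix, and let $(B^1,\dots,B^N)$ be a centered continuous Gaussian process on $[0,T]$ with $\E(B^i_sB^k_t)=R_{i,k}(s\wedge t)$. The data are the solutions $X^i=\mathcal I(B^i)$ of
\begin{equation}\label{sde}
dX^i_t=b(X^i_t)dt+\sigma(X^i_t)dB^i_t,\qquad X^i_0=x_0,
\end{equation}
where $b$ and $\sigma$ are Lipschitz and $\sigma$ is bounded. Outside Section \ref{sec:drift}, $\mathcal I$ may be any measurable map into a measurable space $E$. Gaussian copulas and Gaussian subordinated sequences are thus included. Let $P$ be the law of $X^1$, and set
\[
Z(f):=\sum_{i=1}^N(f(X^i)-Pf),\qquad \|Z\|_\F:=\sup_{f\in\F}|Z(f)|.
\]

Comte and Marie ask for which matrices $R$ such a sample is about as useful as an independent one, the case studied in Comte and Genon-Catalot \cite{CGC}. Their main difficulty is a uniform law of large numbers. They obtain it when all but $O(N^{1/2-\varepsilon})$ of the paths are independent, which excludes the Toeplitz matrices of their own simulations. They trace this restriction to the lack of a coupling method and of deviation inequalities. Marie \cite{Marie} allows general correlations, in an additive model with a deterministic drift where the difficulty does not arise.

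The theory of empirical processes does not fill this gap. Bounds for $\beta$-mixing data (Yu \cite{Yu}, Deb and Mukherjee \cite{DM}) are of no help, because the law of $(B^i,B^k)$ is singular with respect to the product law as soon as $R_{i,k}\neq0$. Ergodicity gives uniform convergence on Vapnik--Chervonenkis (VC) classes, but no rate (Adams and Nobel \cite{AN}). For stationary Gaussian sequences, there are limit theorems for distribution functions \cite{DT,CsM} and, in fixed dimension, under bracketing conditions \cite{Arcones,Buch}. For general $R$, half-lines are treated by Azriel and Schwartzman \cite{AS}, Delattre and Roquain \cite{DR} and Hou \cite{Hou}. Huo and Shimizu \cite{HS} derive a tail estimate for functions of a scalar variable from a variance bound. To our knowledge, the VC rate $\sqrt{d/N}$ was not known even when $\|R\|_\op$ is bounded.

We settle the question of uniform deviations for every $R$. Write $R_J:=(R_{i,k})_{i,k\in J}$ and
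\begin{equation}\label{Delta}
\Delta_d(R):=\min_{J\subset\{1,\dots,N\}}\Bigg\{N-|J|+\Big(d\sum_{i,k\in J}(R_{i,k}+R_{i,k}^2)\Big)^{1/2}+d\|R_J\|_\op\Bigg\},
\end{equation}
where $J=\emptyset$ gives the value $N$. Our main theorem states that, for $d\geq3$ and up to universal constants,
\[
\sup_{\mathcal I}\ \sup_{{\rm VC}(\F)\leq d}\E\|Z\|_\F\asymp\Delta_d(R).
\]
The upper bound has three ingredients.
\begin{itemize}
\item A coupling with independent samples, built on the solution of the Kadison--Singer problem \cite{MSS}. Splitting a white noise off a well-conditioned covariance is a known device (see Zou and Vershynin \cite{ZV}). Here paving removes the conditioning assumption, and the part that is split off is matched with a second independent sample.
\item Eldan's stochastic localization \cite{Eldan}, stopped at a different time for each path. The resulting exponential inequality is a local form of the Gaussian H\"older inequality of Chen {\it et al.} \cite{CDP}, proved in the spirit of the heat flow method \cite{CLL}.
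\item A bound without logarithmic loss on a Gaussian chaos indexed by a VC class. We measure the selection of the maximizer by mutual information, as in Russo and Zou \cite{RZ}, and show that this information can be halved repeatedly at a summable cost.
\end{itemize}

Section \ref{sec:mot} explains the three terms of (\ref{Delta}). Section \ref{sec:main} states the deviation bounds, and Section \ref{sec:drift} applies them to the drift. All proofs are in Section \ref{sec:proofs}. Throughout, $C$ is a universal constant that may change from line to line, and $a\lesssim a'$ means $a\leq Ca'$. The transpose of $M$ is $M^*$, and its Frobenius norm is $\|M\|_F$.

\section{Preliminary motivation: one function, then many}\label{sec:mot}
Let $f_q$ be the component of $f\circ\mathcal I$ in the $q$-th Wiener chaos. Then
\[
\E(Z(f)^2)=\sum_{q\geq1}\|f_q\|_2^2\sum_{i,k}R_{i,k}^q\leq {\rm Var}(f(X^1))\sum_{i,k}(R_{i,k}+R_{i,k}^2).
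\]
With independent data, a supremum over a class of dimension $d$ costs a factor $\sqrt d$. This suggests the middle term of (\ref{Delta}), but that term alone can be wrong in both directions.

It can be too large. If $k$ paths coincide and the others are independent, then the $k$ paths move $Z(f)$ by at most $2k$ when $|f|\leq1$, and not by $k\sqrt d$. So one must be allowed to discard paths, at unit cost.

It can also be too small. Let $x_i\in\R^d$ collect $d$ orthonormal Wiener integrals of $B^i$. Among the vectors $(\langle\theta,x_i\rangle)_{i\leq N}$, $|\theta|=1$, there is one whose component along the top eigenvector of $R$ has squared length about $d\|R\|_\op$. Even functions of $\langle\theta,x_i\rangle$ detect it. Theorem \ref{thm:main} shows that there is no further effect, however irregular the functions are.

\section{Uniform deviations for an arbitrary correlation matrix}\label{sec:main}
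\subsection{The exact order for Vapnik--Chervonenkis classes}
\begin{definition}
Let $d\geq1$. A countable set $\F$ of measurable functions with values in $[-1,1]$ is a {\it $d$-class} if, for every probability measure $Q$ and every $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net for $\mathbb L^2(Q)$ with at most $(e/\varepsilon)^d$ elements.
\end{definition}
A countable class of sets of VC dimension $d$ is a $Cd$-class. So is a countable $[-1,1]$-valued VC-subgraph class of dimension $d$ (see \cite{VW}, Theorems 2.6.4 and 2.6.7). Note that $\Delta_d\leq\Delta_{cd}\leq c\Delta_d$ for $c\geq1$.

Fix an orthonormal basis $(e_j)$ of $\mathbb L^2([0,T])$. Let $\mathcal H_d$ be the class of indicators of the half-spaces $\{\sum_{j\leq d}\theta_j\int_0^Te_jdB\leq t\}$ with rational parameters. Its VC dimension is $d+1$.

\begin{theorem}\label{thm:main}
Let $R$ be any correlation matrix.
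\begin{enumerate}
\item For every map $\mathcal I$, every $d$-class $\F$ and every $t\geq0$,
\[
\E\|Z\|_\F\leq C\Delta_d(R)\qquad\text{and}\qquad\PP\big(\|Z\|_\F>C\Delta_{d+t}(R)\big)\leq e^{-t}.
\]
\item If $X^i=B^i$, then $\E\|Z\|_{\mathcal H_d}\geq\Delta_d(R)/C$ for every integer $d\geq2$.
\end{enumerate}
\end{theorem}
When $\sigma$ does not vanish, $B^i$ is a measurable function of $X^i$. So the upper bound is attained in each such model (\ref{sde}). Now, consider
\[
\mathbf V:=\frac1{N^2}\sum_{i,k}|R_{i,k}|,
\]
the variance factor that \cite{CM} aims at.

\begin{corollary}\label{cor}
\begin{enumerate}
\item For every $R$ and every $d$-class $\F$, $N^{-1}\E\|Z\|_\F\leq C\sqrt{d\mathbf V}$.
\item Let $R$ and $d\geq3$ depend on $N$. The bound $N^{-1}\E\|Z\|_\F=O(\sqrt{d/N})$ holds uniformly over all $\mathcal I$ and all countable classes of VC dimension at most $d$ if and only if there are sets $J=J(N)$ such that
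\[
N-|J|=O(\sqrt{dN}),\qquad\sum_{i,k\in J}(R_{i,k}+R_{i,k}^2)=O(N),\qquad\|R_J\|_\op=O(\sqrt{N/d}).
\]
\end{enumerate}
\end{corollary}

\noindent{\bf Examples:}
\begin{enumerate}
\item The sparsity condition of \cite{CM} (Assumption 3) gives $R_J=\Id$ with $N-|J|=o(\sqrt N)$. By Corollary \ref{cor}, the independent rate also holds whenever $\|R\|_\op$ is bounded, for instance for $R_{i,k}=\rho^{|i-k|}$ with $|\rho|<1$.
\item In the one-factor model, $R_{i,k}=\rho\geq0$ for $i\neq k$, and $\Delta_d(R)/N\asymp1\wedge(\sqrt{d/N}+\sqrt{d\rho})$.
\item If the loadings alternate, so that $R_{i,k}=(-1)^{i+k}\rho$ for $i\neq k$, then $\Delta_d(R)/N\asymp1\wedge(\sqrt{d/N}+d\rho)$. In particular, no effective sample size free of $d$ can describe all matrices.
\end{enumerate}
In the last two examples, the upper bound comes from $J=\emptyset$ or $J=\{1,\dots,N\}$. For the lower bound, only the sets with $|J|\geq N/2$ need to be checked.

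\subsection{Arbitrary classes}
Let $Q_n$ be the empirical measure of $n$ independent variables with law $Q$ on $E$.

\begin{theorem}\label{thm:all}
Let $n:=\lceil N/\|R\|_\op\rceil$. For every countable and uniformly bounded class $\F$,
\[
\frac1N\E\|Z\|_\F\leq C\sup_Q\ \E\sup_{f\in\F}|Q_nf-Qf|.
\]
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Every distribution-free bound for independent data thus holds with $N/\|R\|_\op$ in place of $N$. The case of $n$ independent paths, each repeated $N/n$ times, shows that this sample size is optimal.
\item The supremum over $Q$ cannot be replaced by $Q=P$. Let $R_{i,k}=1/N$ for $i\neq k$, so that $\|R\|_\op\leq2$. Let $X^i\in\{-1,1\}^D$ be the signs of the first $D$ Wiener integrals of $B^i$. Consider the sets of at most $N$ points with pairwise inner products at least $D/(2N)$. As $D\to\infty$, the left-hand side tends to $1$, while the deviation of an independent $n$-sample from $P$ tends to $1/n$.
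\end{enumerate}

\section{Estimation of the drift function}\label{sec:drift}
We return to (\ref{sde}). As in \cite{CM}, let $\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$,
\[
\|\tau\|_N^2:=\frac1{NT}\sum_{i=1}^N\int_0^T\tau(X^i_s)^2ds\qquad\text{and}\qquad\|\tau\|_{f_T}^2:=\E\|\tau\|_N^2.
\]
Neither of the two estimators below uses $R$.

\subsection{A minimum distance estimator}
Assume that $\inf\sigma>0$ and that the $\varphi_j$'s are Lipschitz on $\R$. Let $P_\tau$ be the law of the solution with drift $\tau$. Let $\mathcal S_m'$ be the set of rational combinations of the $\varphi_j$'s. Following Yatracos \cite{Yat}, let $\check b_m$ minimize over $\mathcal S_m'$, up to $1/N$, the function
\[
\tau\longmapsto\sup_{A\in\mathcal A_m}\Big|P_\tau(A)-\frac1N\sum_{i=1}^N\mathbf 1_A(X^i)\Big|,\qquad
\mathcal A_m:=\Big\{\Big\{\frac{dP_{\tau'}}{dP_0}>\frac{dP_{\tau''}}{dP_0}\Big\}:\tau',\tau''\in\mathcal S_m'\Big\}.
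\]

\begin{theorem}\label{thm:md}
For every $R$ and every $m$,
\[
\E\,d_{\rm TV}(P_{\check b_m},P_b)\leq\frac{3\sqrt T}2\min_{\tau\in\mathcal S_m}\Big\|\frac{\tau-b}\sigma\Big\|_{f_T}+C\frac{\Delta_m(R)}N.
\]
For every compact interval $I$, the same bound holds for $\E(1\wedge\|\check b_m-b\|_{\mathbb L^2(I)})$, up to a factor depending only on $b,\sigma,x_0,T$ and $I$.
\end{theorem}
The stochastic term has the order $\sqrt{m/N}$ of the independent case under the condition of Corollary \ref{cor}.(2) with $d=m$. No stability condition on $m$ is needed.

\subsection{The projection least squares estimator}
Now let the $\varphi_j$'s be bounded and vanish outside an interval $I$, and put $b_I:=b\mathbf 1_I$. Let $\widehat{\mathbf\Psi}_m$ be their Gram matrix for $\|.\|_N$, and assume that $\mathbf\Psi_m:=\E\widehat{\mathbf\Psi}_m$ is invertible. Set
\[
L(m):=1\vee\sup_x\sum_{j=1}^m\varphi_j(x)^2\qquad\text{and}\qquad\kappa_m:=L(m)(\|\mathbf\Psi_m^{-1}\|_\op\vee1).
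\]
The estimator $\widehat b_m$ of \cite{CGC,CM} minimizes $\|\tau\|_N^2-2(NT)^{-1}\sum_i\int_0^T\tau(X^i_s)dX^i_s$ over $\mathcal S_m$. Let $\widetilde b_m:=\widehat b_m$ if $\widehat{\mathbf\Psi}_m\succcurlyeq N^{-1}L(m)\Id$, and $\widetilde b_m:=0$ otherwise.

\begin{theorem}\label{thm:ls}
There is a universal constant $c>0$ such that, for every $R$, if $\kappa_m(m+\log N)\log(e\kappa_m)\leq c/\mathbf V$, then
\[
\E\|\widetilde b_m-b_I\|_N^2\leq\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac{4\|\sigma\|_\infty^2}Tm\mathbf V+\frac{\mathfrak c}N,
\]
where $\mathfrak c$ depends only on $b,\sigma,x_0$ and $T$.
\end{theorem}
This is the risk bound of \cite{CM}, Theorem 1, without the sparsity condition. Since $m\leq\kappa_m$, our condition holds when $\kappa_m^2\mathbf V\log(eN)$ is small enough. Up to constants, this is their Assumption 2 with $N$ replaced by $1/\mathbf V$.

\medskip\noindent{\bf Remark.} The optimality in Theorem \ref{thm:main} concerns uniform deviations. We do not claim that Theorems \ref{thm:md} and \ref{thm:ls} give the minimax risk for each $R$.

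\section{Proofs}\label{sec:proofs}
Let $1\leq D\leq\infty$. We say that $\R^D$-valued vectors $Y^i$ {\it have covariance $K$} if the $D$ coordinates of $(Y^i)_i$ are independent with law $\mathcal N(0,K)$. We identify $B^i$ with the sequence of its Wiener integrals, so that the $B^i$'s have covariance $R$.

The following facts are used without further mention. By Jensen's inequality, the image of a $d$-class under a Markov kernel is a $d$-class, and this includes composition with a map. The classes $\F\cup(-\F)\cup\{0\}$, $\{(f-f')/2\}$ and $\{f^2\}$ are $2d$-classes. A union of $n$ $d$-classes is a $(d+\log n)$-class.

\subsection{A coupling, and the proof of Theorem \ref{thm:all}}
\begin{lemma}\label{lem:coupling}
The set $\{1,\dots,N\}$ can be partitioned into at most $C\|R\|_\op$ blocks $J$, each with at most $\lceil N/\|R\|_\op\rceil$ elements, with the following property. For each block, one can construct a copy of $(B^i)_{i\in J}$, a family $(\xi^i)_{i\in J}$ with covariance $\Id$, and a $\sigma$-field $\mathcal C$ such that, given $\mathcal C$, the $B^i$'s are independent and each $B^i$ has the same law as $\xi^i$.
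\end{lemma}
\begin{proof}
We use two results of Marcus {\it et al.} \cite{MSS} (Corollary 1.5 and Theorem 6.1; see also \cite{BCMS}, Section 6).
\begin{itemize}
\item Vectors with $\sum_iv_iv_i^*\preccurlyeq\Id$ and $|v_i|^2\leq\delta$ can be split into $r$ groups, on each of which $\|\sum v_iv_i^*\|_\op\leq(r^{-1/2}+\delta^{1/2})^2$.
\item For a symmetric matrix $M$ with zero diagonal, the indices can be split into at most $C$ sets $J$ with $\|M_J\|_\op\leq\|M\|_\op/6$.
\end{itemize}
Apply the first to vectors with Gram matrix $R/\|R\|_\op$ and to $r=\lceil\|R\|_\op\rceil$. It gives groups with $\|R_J\|_\op\leq4$. Apply the second to each $R_J-\Id$. We get at most $C\|R\|_\op$ blocks with $\frac12\Id\preccurlyeq R_J\preccurlyeq\frac32\Id$. Cutting them to the required size adds at most $\|R\|_\op$ blocks.

On a block, take three independent families $U,W,W'$ with covariances $R_J-\frac12\Id$, $\frac12\Id$ and $\frac32\Id-R_J$. Put $B:=U+W$, $\xi:=U+W'$ and $\mathcal C:=\sigma(U)$. The conclusion follows because $W^i$ and $W'^i$ both have variance $1/2$.
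\end{proof}

Let us prove Theorem \ref{thm:all}. Regard $f$ as a function of $B^i$, and write $\E':=\E(.|\mathcal C)$. On a block,
\begin{equation}\label{split}
\sum_{i\in J}(f(B^i)-Pf)=\sum_{i\in J}(f(B^i)-\E'f(B^i))+\E'\sum_{i\in J}(f(\xi^i)-Pf).
\end{equation}
The sequence $\mathfrak D_k:=\sup_Q\E\|k(Q_k-Q)\|_\F$ is nondecreasing by Jensen's inequality. Let $Y_1,\dots,Y_k$ be independent, with $k\leq n$, laws $Q^1,\dots,Q^k$ and mean law $Q$. Let the $Y'_j$'s be i.i.d. with law $Q$, the $\varepsilon_j$'s be random signs and $\nu$ be Poisson with mean $k$, all independent. By symmetrization and Le Cam's Poissonization lemma (see \cite{VW}, Sections 2.3 and 3.5),
\[
\E\Big\|\sum_{i\leq k}(\delta_{Y_i}-Q^i)\Big\|_\F\leq2\E\Big\|\sum_{i\leq k}\varepsilon_i(\delta_{Y_i}-Q)\Big\|_\F
\leq\frac2{1-e^{-1}}\E\Big\|\sum_{j\leq\nu}\varepsilon_j(\delta_{Y_j'}-Q)\Big\|_\F\lesssim\mathfrak D_n.
\]
The last step cuts the sum into $\lceil\nu/k\rceil$ pieces. So both terms on the right of (\ref{split}) have expected supremum at most $C\mathfrak D_n$. Summing over the blocks gives $\E\|Z\|_\F\lesssim\|R\|_\op\mathfrak D_n\leq2N\mathfrak D_n/n$. \qed

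\subsection{Proof of Theorem \ref{thm:main}.(1)}
We first bound the expectation. By monotone convergence, we may take $\F$ finite. We may also take it symmetric and containing $0$. Conditioning on the first $D$ coordinates, then convolving with a narrow Gaussian density, is a Markov kernel which approximates each $f\circ\mathcal I$ in $\mathbb L^1$. So we assume that $D<\infty$, that $X^i=B^i$ has law $P=\mathcal N(0,\Id_D)$, and that the functions are smooth with bounded derivatives. Put
\[
p:=\|R\|_\op,\qquad h_i:=\sum_kR_{i,k}^2\geq1,\qquad h:=\sum_ih_i.
\]

\noindent{\bf Localization.} Let $W$ be a standard Brownian motion in $(\R^D)^N$, independent of $B=(B^i)_i$. Let $(\Y_s)_{s\geq0}$ be the filtration of $sB+W_s$. By the Kalman--Bucy formulas, $B$ is Gaussian given $\Y_s$, with mean $m_s$ and covariance $\Gamma_s$, where
\[
\Gamma_s=R(\Id+sR)^{-1}\preccurlyeq s^{-1}\Id,\qquad dm_s=\Gamma_sd\widetilde W_s,\qquad m_0=0,\qquad m_\infty=B,
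\]
and $\widetilde W$ is a standard $(\Y_s)$-Brownian motion. Define $s_i$ by $(\Gamma_{s_i})_{i,i}=1/2$. With $\xi\sim P$, set
\[
A^i:=m^i_{s_i},\qquad\T f(a):=\E f(a+\xi/\sqrt2),\qquad r_i(f):=f(B^i)-\T f(A^i).
\]
Then $\E(f(B^i)|\Y_{s_i})=\T f(A^i)$, and $Z$ is the sum of a rough part and a smooth part:
\begin{equation}\label{roughsmooth}
Z(f)=\sum_ir_i(f)+\sum_i(\T f(A^i)-Pf).
\end{equation}
Let $\mu_i$ be the probability measure on the spectrum of $R$ defined by $\int gd\mu_i=(Rg(R))_{i,i}$. Its mean is $h_i$. Moreover,
\[
1-(\Gamma_s)_{i,i}=\int\frac{s\lambda}{1+s\lambda}\mu_i(d\lambda)\qquad\text{and}\qquad(\Gamma_s^2)_{i,i}=\int\frac{\lambda}{(1+s\lambda)^2}\mu_i(d\lambda).
\]
Hence, using the Cauchy--Schwarz inequality for the second bound,
\begin{equation}\label{spectral}
1-(\Gamma_s)_{i,i}\leq sh_i\qquad\text{and}\qquad(1-(\Gamma_s)_{i,i})^2\leq h_is^2(\Gamma_s^2)_{i,i}.
\end{equation}

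Three lemmas are needed. They are proved after the main argument.

\begin{lemma}\label{lem:offset}
Let $D\leq\infty$, and let $Y^1,\dots,Y^n$ have a covariance $K$ with $K_{i,i}\geq1/4$. Let $\F$ be a $d$-class on $\{1,\dots,n\}\times\R^D$, and write $f_i:=f(i,Y^i)$. For all $\lambda,\delta\in(0,1]$,
\[
\E\sup_{f\in\F}\Big(\Big|\sum_i(f_i-\E f_i)\Big|-\lambda\sum_i\E f_i^2\Big)_+\lesssim\frac{d\|K\|_\op}\lambda\log\frac e\delta+n\delta.
\]
\end{lemma}

\begin{lemma}\label{lem:loc}
\begin{enumerate}
\item The $A^i$'s have a covariance $K$ such that $K_{i,i}=1/2$, $\|K\|_\op\leq p$, $\|K\|_F^2\leq2h$ and $\sum_{i,k}K_{i,k}\leq2\sum_{i,k}R_{i,k}+4h$.
\item Let $f$ be smooth with bounded derivatives, and let $4h_i\|f\|_\infty\leq1$ for every $i\in J$. Then
\[
\E\exp\sum_{i\in J}\big[r_i(f)-4h_i\T(f^2)(A^i)\big]\leq1.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chaos}
Let $\F$ be a finite $d$-class and $Q_1,\dots,Q_N$ be probability measures. Let $H_i$ be linear maps from ${\rm span}(\F)$ to the $D\times D$ matrices, with $\|H_i(f)\|_F\leq\|f\|_{\mathbb L^2(Q_i)}$. Let $a_1,\dots,a_N\in\R^N$ have Gram matrix $K\neq0$. Let $G',G''$ be independent standard Gaussian $D\times N$ matrices. Then
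\[
\E\max_{f\in\F}\sum_i\langle H_i(f)G'a_i,G''a_i\rangle\lesssim\sqrt d\|K\|_F+d\|K\|_\op.
\]
\end{lemma}

\subsubsection{Steps of the proof}
Put $\overline\Delta:=\sqrt{dh}+dp$.

\medskip\noindent{\bf Step 1 (the smooth part).} Write $A^i=Ga_i$, where $G$ is a standard Gaussian $D\times N$ matrix and the $a_i$'s have Gram matrix $K$. Pisier's inequality \cite{Pisier} states that
\[
\E\|F(G)-\E F(G)\|\leq\frac\pi2\E\|dF(G)\cdot G'\|
\]
for a smooth Lipschitz map $F$ into a finite-dimensional normed space and an independent copy $G'$ of $G$. Apply it to the smooth part. Then apply it again, given $G'$, to $\sum_i\langle\nabla\T f(Ga_i),G'a_i\rangle$ (this iteration is also used in \cite{ALM}). The expected supremum of the smooth part is at most a constant times
\[
\E\max_f\Big\langle c(f),G'\sum_ia_i\Big\rangle+\E\max_f\sum_i\langle\nabla^2\T f(A^i)G'a_i,G''a_i\rangle,
\]
where $c(f):=\E\nabla\T f(A^i)=\E(\xi f(\xi))$. Since $|c(f)|\leq\|f\|_{\mathbb L^2(P)}$, Dudley's entropy bound shows that the first term is at most $C(d\sum_{i,k}K_{i,k})^{1/2}$.

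Next, $\nabla^2\T f(a)=2\E[f(a+\xi/\sqrt2)(\xi\xi^*-\Id)]$, and ${\rm Var}\langle M\xi,\xi\rangle\leq2\|M\|_F^2$ for every matrix $M$. So $\|\nabla^2\T f(a)\|_F^2\leq8\T(f^2)(a)$. Lemma \ref{lem:chaos} therefore applies given $G$, with $Q_i=\mathcal N(A^i,\frac12\Id)$ and $H_i(f)=\nabla^2\T f(A^i)/\sqrt8$. By Lemma \ref{lem:loc}.(1),
\begin{equation}\label{smooth}
\E\max_f\sum_i(\T f(A^i)-Pf)\lesssim\Big(d\sum_{i,k}R_{i,k}\Big)^{1/2}+\overline\Delta.
\end{equation}

\noindent{\bf Step 2 (the rough part).} We use a chaining whose depth depends on the path. For $k\geq1$, let
\[
\ell_k:=2^{1-k}\sqrt{h/d},\qquad J_k:=\{i:\ell_{k+1}<h_i\leq\ell_k\},\qquad\text{and let}\qquad J_0:=\{i:h_i>\ell_1\}.
\]
Then $|J_k|\leq2^k\overline\Delta$ for $k\geq0$, $d\ell_k\leq2^{1-k}\overline\Delta$, and $\sum_{k\geq1}\ell_k|J_k|\leq2h$.

Let $\pi_0f:=0$. For $k\geq1$, let $\pi_kf$ be a point nearest to $f$ in a minimal $2^{-k}$-net for $\mathbb L^2(P)$. Put $\mathcal G:=\{(f-f')/2:f,f'\in\F\}$ and $\mathcal G_k:=\{g\in\mathcal G:Pg^2\leq4^{1-k}\}$. The functions $u_k:=(\pi_kf-\pi_{k-1}f)/2$ and $v_k:=(f-\pi_kf)/2$ belong to $\mathcal G_k$, and
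\begin{equation}\label{chain}
\frac12\sum_ir_i(f)=\sum_{j\geq1}\ \sum_{i:h_i\leq\ell_j}r_i(u_j)+\sum_{k\geq0}\sum_{i\in J_k}r_i(v_k).
\end{equation}
For $k\geq1$, apply Lemma \ref{lem:offset} to $(A^i)_{i\in J_k}$ and $\{\T(g^2):g\in\mathcal G\}$, with $\lambda=1$ and $\delta=2^{-k}$. It gives a random variable $\Xi_k\geq0$ such that
\begin{equation}\label{Xi}
\sum_{i\in J_k}\T(g^2)(A^i)\leq2|J_k|Pg^2+\Xi_k\quad\text{for all }g\in\mathcal G,\qquad\E\,\Xi_k\lesssim k\overline\Delta.
\end{equation}

{\it The links.} By (\ref{Xi}),
\[
\E\max_{g\in\mathcal G_j}\sum_{i:h_i\leq\ell_j}h_i\T(g^2)(A^i)\lesssim4^{-j}h+\sum_{k\geq j}k\ell_k\overline\Delta\lesssim j\ell_j\overline\Delta.
\]
The link $u_j$ takes at most $e^{Cdj}$ values. Apply Lemma \ref{lem:loc}.(2) to each $\theta u_j$, with $\theta:=2^{-j/2}/(4\ell_j)$. Bounding a maximum of exponentials by their sum, we get
\[
\E\max_f\sum_{i:h_i\leq\ell_j}r_i(u_j)\lesssim\frac{dj}\theta+\theta j\ell_j\overline\Delta\lesssim j2^{-j/2}\overline\Delta.
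\]

{\it The remainders.} The term $k=0$ is at most $2|J_0|\leq2\overline\Delta$. Let $k\geq1$ and $t:=1/(4\ell_k)$. For $i\in J_k$, (\ref{spectral}) gives $(\Gamma_t)_{i,i}\geq3/4$, so $t<s_i$. Consider the two families $(B^i-m^i_t)_{i\in J_k}$ and $(A^i-m^i_t)_{i\in J_k}$. Both are Gaussian and independent of $\Y_t$. Their variances are at least $1/4$, and their covariances have norm at most $\int_t^\infty s^{-2}ds=4\ell_k$.

Given $\Y_t$, the variables $g(B^i)$ and $\T g(A^i)$ have the same mean, and their second moments are at most $\E(\T(g^2)(A^i)|\Y_t)$. Apply Lemma \ref{lem:offset} to each family, given $\Y_t$, with $\lambda=2^{-k/2}$ and $\delta=4^{-k}$. With (\ref{Xi}), this gives
\[
\E\max_{g\in\mathcal G_k}\sum_{i\in J_k}r_i(g)\lesssim\lambda(4^{-k}|J_k|+\E\,\Xi_k)+\frac{d\ell_kk}\lambda+4^{-k}|J_k|\lesssim k2^{-k/2}\overline\Delta.
\]
Summing in (\ref{chain}), we obtain $\E\max_f\sum_ir_i(f)\lesssim\overline\Delta$.

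\medskip\noindent{\bf Step 3 (the expectation).} Since $\sum_{i,k}R_{i,k}\geq0$, (\ref{roughsmooth}), (\ref{smooth}) and Step 2 give
\[
\E\|Z\|_\F\lesssim\Big(d\sum_{i,k}(R_{i,k}+R_{i,k}^2)\Big)^{1/2}+d\|R\|_\op.
\]
Apply this to the paths indexed by any set $J$. The other paths contribute at most $2(N-|J|)$. Hence $\E\|Z\|_\F\lesssim\Delta_d(R)$.

\medskip\noindent{\bf Step 4 (the tail).} Return to $D=\infty$ and to a general $d$-class. Split the coordinates into $n:=\lceil e^t\rceil$ infinite groups. Evaluating $\F$ on each group produces $n$ independent copies of $\|Z\|_\F$. Their maximum is the supremum over a $(d+\log n)$-class, so its mean is at most $a:=C\Delta_{d+t}(R)$. By Markov's inequality, $q:=\PP(\|Z\|_\F>2a)$ satisfies $(1-q)^n\geq1/2$. Thus $q\leq(\log2)/n\leq e^{-t}$. \qed

\subsubsection{Proof of Lemma \ref{lem:offset}}
After rescaling, $K$ is a correlation matrix, and its norm has grown by a factor at most $4$. Take $\F$ symmetric and containing $0$. The absolute value and the positive part can then be dropped.

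Suppose first that the $Y^i$'s are independent, with arbitrary laws. With $\phi:=f+\lambda f^2/2$,
\[
f_i-\E f_i-\lambda\E f_i^2=\phi_i-\E\phi_i-\frac\lambda2(f_i^2+\E f_i^2).
\]
By symmetrization, the expected supremum is at most $2\E\sup_f\sum_i(\varepsilon_i\phi_i-\lambda f_i^2/2)$, an offset Rademacher average in the sense of \cite{LRS}. Given the sample, replacing $\F$ by a $\delta$-net for the empirical measure changes each sum by at most $3n\delta$. Since $|\phi|\leq3|f|/2$, each sum $S$ satisfies $\E_\varepsilon e^{4\lambda S/9}\leq1$. So the expected supremum is at most $C(d\lambda^{-1}\log(e/\delta)+n\delta)$.

Now take a block $J$ of Lemma \ref{lem:coupling}, and write $\E':=\E(.|\mathcal C)$. The functions $\psi:=(f+\lambda f^2)/2$ form a $Cd$-class, and $|\psi|\leq|f|$. Hence
\[
\sum_{i\in J}(f_i-\E f_i-3\lambda\E f_i^2)\leq\sum_{i\in J}(f_i-\E'f_i-\lambda\E'f_i^2)+2\E'\sum_{i\in J}\big(\psi(i,\xi^i)-\E\psi_i-\lambda\E\psi_i^2\big).
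\]
The independent case applies to the first sum given $\mathcal C$, and to the second sum unconditionally. Add the bounds over the at most $C\|K\|_\op$ blocks, and replace $\lambda$ by $\lambda/3$. \qed

\subsubsection{Proof of Lemma \ref{lem:loc}}
(1) We have $K_{i,k}=\int_0^{s_i\wedge s_k}(\Gamma_s^2)_{i,k}ds=(R-\Gamma_{s_i\wedge s_k})_{i,k}$. For $x\in\R^N$,
\[
x^*Kx=\int_0^\infty|\Gamma_s(x_i\mathbf 1_{s\leq s_i})_i|^2ds\leq|x|^2\int_0^\infty\frac{p^2ds}{(1+sp)^2}=p|x|^2.
\]
Since $(R-\Gamma_s)^2\preccurlyeq R^2$, we get $\|K\|_F^2\leq2\sum_i((R-\Gamma_{s_i})^2)_{i,i}\leq2h$. Finally, by (\ref{spectral}), each coordinate of $\sum_i(B^i-A^i)$ has variance
\[
\int_0^\infty|\Gamma_s(\mathbf 1_{s>s_i})_i|^2ds\leq\sum_is_i^{-1}\leq2h.
\]
The last bound follows by writing $\sum_iA^i=\sum_iB^i-\sum_i(B^i-A^i)$.

(2) Let $p_i:=4h_i$ and $L^i_s:=\E(e^{p_if(B^i)}|\Y_s)$. This martingale is a smooth function of $(s,m^i_s)$. So $dL^i_s=L^i_s\langle g^i_s,dm^i_s\rangle$ for a bounded process $g^i$. Put
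\[
M:=\sum_{i\in J}\frac1{p_i}\int_0^\cdot\mathbf 1_{s>s_i}\langle g^i_s,dm^i_s\rangle.
\]
For $s>s_i$, (\ref{spectral}) gives $s^{-2}\leq p_i(\Gamma_s^2)_{i,i}$. Since $\Gamma_s\preccurlyeq s^{-1}\Id$,
\[
\langle M\rangle_\infty\leq\sum_{i\in J}\frac1{p_i^2}\int_{s_i}^\infty\frac{|g^i_s|^2}{s^2}ds\leq\sum_{i\in J}\frac1{p_i}\int_{s_i}^\infty(\Gamma_s^2)_{i,i}|g^i_s|^2ds.
\]
By It\^o's formula, it follows that
\[
\sum_{i\in J}\frac1{p_i}\log\frac{L^i_\infty}{L^i_{s_i}}\leq M_\infty-\frac12\langle M\rangle_\infty.
\]
The exponential of the right-hand side has mean at most $1$. To conclude, note that $p_i^{-1}\log L^i_\infty=f(B^i)$. Moreover, $e^x\leq1+x+x^2$ for $x\leq1$, so $p_i^{-1}\log L^i_{s_i}\leq\T f(A^i)+p_i\T(f^2)(A^i)$. \qed

\subsubsection{Proof of Lemma \ref{lem:chaos}}
Let $\chi(f)$ denote the sum in the statement. Put $\mathbf G:=(G',G'')$,
\[
\rho:=\|K\|_\op+\|K\|_F/\sqrt d,\qquad k_i:=\sum_jK_{i,j}^2,\qquad S:=\sum_ia_ia_i^*.
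\]
The matrix $S$ has the same spectrum as $K$. Let $v(t)$ be the supremum of $\E\chi(U)$ over the $\F$-valued random variables $U$ with mutual information $I(U;\mathbf G)\leq td$. The maximizer of $\chi$ has information at most $\log|\F|$. So it suffices to prove that $\sup_tv(t)\lesssim d\rho$.

\medskip\noindent{\bf Step 1 (transport).} Fix $t\geq1$ and $U$ with $I(U;\mathbf G)\leq td$. Talagrand's inequality \cite{Tal} states that $W_2^2(\nu,\gamma)\leq2{\rm KL}(\nu|\gamma)$ for a standard Gaussian measure $\gamma$. Apply it to the law of $\mathbf G$ given $U$. On an extended space, it gives $\mathbf G=\mathbf G_0+(X',X'')$, where $\mathbf G_0$ is standard Gaussian and independent of $U$, and
\[
\E\tr\Sigma_U\leq2td\qquad\text{with}\qquad\Sigma_U:=\E\big((X')^*X'+(X'')^*X''\,\big|\,U\big).
\]
Let $g\in\F\cup(\F-\F)$ be a function of $U$ and of a variable independent of $(U,\mathbf G_0,\mathbf G)$. Put $\delta_i:=\|g\|_{\mathbb L^2(Q_i)}$. As a bilinear form in $(G',G'')$, $\chi(g)$ has squared Frobenius norm
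\[
\sum_{i,j}K_{i,j}^2\langle H_i(g),H_j(g)\rangle\leq\sum_ik_i\delta_i^2.
\]
Expand it into four terms, and use that $\mathbf G_0$ is independent of $g$. The term in $\mathbf G_0$ alone has mean zero. The two cross terms are bounded by the Cauchy--Schwarz inequality. The last term is at most $\frac12\sum_i\delta_i(|X'a_i|^2+|X''a_i|^2)$. Therefore,
\begin{equation}\label{transport}
\E\chi(g)\leq2\Big(td\,\E\sum_ik_i\delta_i^2\Big)^{1/2}+\frac12\E\sum_i\delta_i\langle a_i,\Sigma_Ua_i\rangle.
\end{equation}
The choice $g=U$ gives $v(t)\leq2td\rho$.

\medskip\noindent{\bf Step 2 (compression).} Let $t\geq256$ and $\eta:=t^{-2}$. Given $U$, draw $x\sim\mathcal N(0,\Id+\Sigma_U/t)$ with independent randomness. Comparing this law with $\mathcal N(0,\Id)$,
\[
I(x;\mathbf G)\leq I(x;U)\leq\frac{\E\tr\Sigma_U}{2t}\leq d.
\]
Let $\Pi$ be the projection onto the eigenspaces of $S$ with eigenvalue larger than $\eta\rho$. Put
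\[
w_i:=\langle\Pi a_i,x\rangle^2\qquad\text{and}\qquad y_i:=\E(w_i|U)=\langle\Pi a_i,(\Id+\Sigma_U/t)\Pi a_i\rangle.
\]
Since $\tr(\Pi S)\leq\|K\|_F^2/(\eta\rho)\leq d\rho/\eta$,
\begin{equation}\label{mass}
\E\sum_iw_i=\E\sum_iy_i\leq\tr(\Pi S)+2d\rho\leq3d\rho/\eta.
\end{equation}
Normalize $\sum_ik_iQ_i$ and $\sum_iw_iQ_i$ to probability measures, and let $Q_x$ be their average. If all the $w_i$'s vanish, use the first measure only. Choose a minimal $\eta^6$-net of $\F$ for $\mathbb L^2(Q_x)$ as a function of $x$ alone. Let $U^\circ$ be a point of this net nearest to $U$. Then
\[
I(U^\circ;\mathbf G)\leq I(x;\mathbf G)+d\log(e/\eta^6)\leq(2+12\log t)d\leq td/2.
\]

\noindent{\bf Step 3 (the cost of compression).} For $g:=U-U^\circ$, we have
\[
\delta_i\leq2,\qquad\sum_ik_i\delta_i^2\leq2\eta^{12}\|K\|_F^2,\qquad\sum_iw_i\delta_i\leq\sqrt2\eta^6\sum_iw_i.
\]
Given $U$, $w_i$ is $y_i$ times the square of a standard Gaussian variable. So $\PP(w_i<\eta^4y_i|U)\leq\eta^2$. Moreover,
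\[
y_i\delta_i\leq2y_i\mathbf 1_{w_i<\eta^4y_i}+\eta^{-4}w_i\delta_i.
\]
With (\ref{mass}), this gives $\E\sum_iy_i\delta_i\lesssim\eta d\rho$. Next, with $\Pi^\perp:=\Id-\Pi$,
\[
\langle a_i,\Sigma_Ua_i\rangle\leq2ty_i+2\langle\Pi^\perp a_i,\Sigma_U\Pi^\perp a_i\rangle\qquad\text{and}\qquad\sum_i\langle\Pi^\perp a_i,\Sigma_U\Pi^\perp a_i\rangle\leq\eta\rho\tr\Sigma_U.
\]
So (\ref{transport}) yields $\E\chi(g)\lesssim t\eta d\rho=d\rho/t$. Since $\chi(U)=\chi(U^\circ)+\chi(g)$,
\[
v(t)\leq v(t/2)+Cd\rho/t\qquad\text{for all }t\geq256.
\]
Summing over powers of $2$, we get $\sup_tv(t)\leq v(128)+Cd\rho\lesssim d\rho$. \qed

\subsection{Proof of Theorem \ref{thm:main}.(2)}
Let $u_1,\dots,u_N\in\R^N$ have Gram matrix $R$. The first $d$ coordinates of $B^i$ can be written $Gu_i$, with $G$ a standard Gaussian $d\times N$ matrix. Put $\Omega:=\E\|Z\|_{\mathcal H_d}$. The supremum over $\mathcal H_d$ equals the supremum over all half-spaces. Let $\zeta\sim\mathcal N(0,1)$ be independent of $G$. For a smooth $\psi:\R\to\R$ with integrable derivative, set
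\[
\Psi(z):=\sum_i(\psi(\langle u_i,z\rangle)-\E\psi(\zeta)),\qquad z\in\R^N.
\]
Writing $\psi$ as a constant plus a mixture of indicators of half-lines, we get
\begin{equation}\label{BV}
\E\sup_{|\theta|=1}|\Psi(G^*\theta)|\leq\|\psi'\|_1\Omega.
\end{equation}

\noindent{\bf Step 1 (a deterministic shift).} Fix a unit vector $v\in\R^N$ and $s\in[0,\sqrt d]$. The event $\{|Gv|\geq\sqrt d\}$ has probability at least $1/C$. On it, since $d\geq2$, we can choose a unit vector $\theta=\theta(Gv)$ with $\langle\theta,Gv\rangle=s$. Then $G^*\theta=sv+g$, where $g$ is standard Gaussian on $v^\perp$ given $Gv$. So, by (\ref{BV}), $|\E\Psi(sv+g)|\lesssim\|\psi'\|_1\Omega$.

Take $\psi(y)=e^{-y^2/2}$. For $\alpha\in[0,1]$,
\[
\E\psi(\alpha\zeta)-\E\psi(a+\alpha\zeta)=\frac{1-e^{-a^2/(2+2\alpha^2)}}{\sqrt{1+\alpha^2}}\gtrsim1\wedge a^2.
\]
Comparing $s$ with $0$ gives $\sum_i1\wedge\langle u_i,x\rangle^2\lesssim\Omega$ whenever $|x|^2\leq d$. By scaling, this sum is at most $C(1+|x|^2/d)\Omega$ for every $x\in\R^N$.

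\medskip\noindent{\bf Step 2 (the set $J$).} We use Gaussian rounding and duality, as in robust mean estimation (see \cite{HLZ}). Let $M\succcurlyeq0$ have trace $d$. Averaging Step 1 over $x\sim\mathcal N(0,M)$ gives $\sum_i1\wedge\langle u_i,Mu_i\rangle\lesssim\Omega$. By the minimax theorem,
\[
\min_{w\in[0,1]^N}\Big\{\sum_i(1-w_i)+d\Big\|\sum_iw_iu_iu_i^*\Big\|_\op\Big\}=\max_M\sum_i1\wedge\langle u_i,Mu_i\rangle\lesssim\Omega.
\]
For a minimizer $w$, the set $J:=\{i:w_i\geq1/2\}$ satisfies
\begin{equation}\label{Jgood}
N-|J|+d\|R_J\|_\op\lesssim\Omega.
\end{equation}

\noindent{\bf Step 3 (a random shift).} Now take $\psi(y)=\PP(\zeta\leq y)+e^{-y^2/2}$, so that $\E\psi'(\zeta)\neq0$ and $\E\psi''(\zeta)\neq0$. Let $\Psi_J$ be the sum $\Psi$ restricted to $J$. By (\ref{BV}) and (\ref{Jgood}), $\E\sup_\theta|\Psi_J(G^*\theta)|\lesssim\Omega$. Also, $\|\nabla^2\Psi_J\|_\op\lesssim\|R_J\|_\op$ everywhere.

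Let $g_1$ be the first row of $G$, and let $G_1$ be the matrix of the other rows. Put
\[
\overline\psi(y):=\E\psi'\Big(\frac{y+\zeta}{\sqrt2}\Big),\qquad\beta:=\sum_{i\in J}\overline\psi(\langle u_i,g_1\rangle)u_i,\qquad v:=\frac\beta{|\beta|},\qquad\theta:=\frac1{\sqrt2}\Big(1,\frac{G_1v}{|G_1v|}\Big),
\]
with $v$ a fixed unit vector if $\beta=0$. Then $\sqrt2G^*\theta=g_1+|G_1v|v+g$, where $g$ is standard Gaussian on $v^\perp$ given $(g_1,G_1v)$. The vector $z:=(g_1+\zeta v+g)/\sqrt2$ is standard Gaussian, and
\[
G^*\theta=z+\frac{|G_1v|-\zeta}{\sqrt2}v,\qquad\E\Psi_J(z)=0,\qquad\E(\nabla\Psi_J(z)|g_1,G_1v)=\beta.
\]
Gaussian integration by parts gives $|\E(\zeta\langle\nabla\Psi_J(z),v\rangle)|\lesssim\|R_J\|_\op$. The variable $|G_1v|^2$ is independent of $g_1$ and has the $\chi^2_{d-1}$ law. So, by Taylor's formula,
\[
\E\Psi_J(G^*\theta)\geq C^{-1}\sqrt d\,\E|\beta|-Cd\|R_J\|_\op.
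\]
With (\ref{Jgood}), this gives $\sqrt d\,\E|\beta|\lesssim\Omega$. The map $g_1\mapsto\beta$ is $C\|R_J\|_\op$-Lipschitz. By the Gaussian Poincar\'e inequality and (\ref{Jgood}), it follows that $d\,\E|\beta|^2\lesssim\Omega^2$.

Finally, let $c_q$ be the normalized Hermite coefficients of $\overline\psi$. Then
\[
\E|\beta|^2=\sum_{q\geq0}c_q^2\sum_{i,k\in J}R_{i,k}^{q+1}.
\]
Each inner sum is nonnegative by the Schur product theorem. The numbers $c_0=\E\psi'(\zeta)$ and $c_1=\E\psi''(\zeta)/\sqrt2$ are nonzero universal constants. Hence $d\sum_{i,k\in J}(R_{i,k}+R_{i,k}^2)\lesssim\Omega^2$. Together with (\ref{Jgood}), this proves that $\Delta_d(R)\lesssim\Omega$. \qed

\subsection{Proof of Corollary \ref{cor}}
Take $J:=\{i:\sum_k|R_{i,k}|\leq N\sqrt{\mathbf V/d}\}$. By Markov's inequality, $N-|J|\leq N\sqrt{d\mathbf V}$. The norm of $R_J$ is at most its largest absolute row sum, so $d\|R_J\|_\op\leq N\sqrt{d\mathbf V}$. The middle term of (\ref{Delta}) is at most $N\sqrt{2d\mathbf V}$. This proves (1). For (2), the three conditions say exactly that $\Delta_d(R)=O(\sqrt{dN})$. Apply Theorem \ref{thm:main}, with $\mathcal H_{d-1}$ for the necessity. \qed

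\subsection{Proof of Theorem \ref{thm:md}}
By Girsanov's formula, $\log(dP_\tau/dP_0)$ is, at each path, a polynomial of degree at most $2$ in the $m$ coefficients of $\tau$. So the sets of $\mathcal A_m$ are defined by the sign of one such polynomial in $2m$ parameters. By Warren's bound on sign patterns (see \cite{GJ}), $\mathcal A_m$ has VC dimension at most $Cm$.

For $\tau,\tau'\in\mathcal S_m'$, we have $d_{\rm TV}(P_\tau,P_{\tau'})=\sup_{A\in\mathcal A_m}|P_\tau(A)-P_{\tau'}(A)|$. So, by the triangle inequality and the definition of $\check b_m$, for every $\tau\in\mathcal S_m'$,
\[
d_{\rm TV}(P_{\check b_m},P_b)\leq3d_{\rm TV}(P_\tau,P_b)+\frac{2\|Z\|_{\mathcal A_m}+1}N.
\]
Pinsker's inequality gives $d_{\rm TV}(P_\tau,P_b)\leq\frac12\sqrt T\|(\tau-b)/\sigma\|_{f_T}$. Since $\Delta_m(R)\geq1$ and $\mathcal S_m'$ is dense in $\mathcal S_m$, Theorem \ref{thm:main} yields the first claim.

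Under $P_0$, the path is a Brownian motion run for a time at least $T\inf\sigma^2$. With positive probability, the Brownian local time at this fixed time has a positive minimum on $I$. Since $P_b$ is equivalent to $P_0$, there are $\alpha>0$ and an event of $P_b$-probability $q>0$ on which
\[
\int_0^T(g/\sigma)^2(X_s)ds\geq\alpha^2\|g\|_{\mathbb L^2(I)}^2\qquad\text{for every }g.
\]
Let $L$ be the density process of $P_\tau$ with respect to $P_b$, and let $\varepsilon:=d_{\rm TV}(P_\tau,P_b)=\E|L_T-1|/2$. By Doob's inequality, $\inf L\geq1/2$ outside an event of probability at most $4\varepsilon$. By Burkholder's weak-type inequality \cite{Burk}, $\PP(\langle L\rangle_T\geq a^2)\leq C\varepsilon/a$ for $a>0$. Since $d\langle L\rangle_s=L_s^2((\tau-b)/\sigma)^2(X_s)ds$,
\[
q\leq4\varepsilon+\frac{C\varepsilon}{\alpha\|\tau-b\|_{\mathbb L^2(I)}}.
\]
So $1\wedge\|\tau-b\|_{\mathbb L^2(I)}\leq(4+C/\alpha)\varepsilon/q$ for every $\tau\in\mathcal S_m$. This proves the second claim. \qed

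\subsection{Proof of Theorem \ref{thm:ls}}
{\bf Step 1.} We show that $\Omega_m:=\{\widehat{\mathbf\Psi}_m\succcurlyeq\mathbf\Psi_m/4\}$ has probability at least $1-N^{-4}$. The set $J:=\{i:\sum_k|R_{i,k}|\leq2N\mathbf V\}$ satisfies $|J|\geq N/2$ and $\|R_J\|_\op\leq2N\mathbf V$. Let $\tau$ range over a countable dense subset of the unit sphere of $(\mathcal S_m,\|.\|_{f_T})$, and put
\[
f_\tau(x):=\frac1{\kappa_mT}\int_0^T\tau(x_s)^2ds.
\]
On $\mathcal S_m$, $\|.\|_\infty^2\leq\kappa_m\|.\|_{f_T}^2$. So $0\leq f_\tau\leq1$ and $\|f_\tau-f_{\tau'}\|_\infty\leq2\|\tau-\tau'\|_{f_T}$, and the $f_\tau$'s form a $Cm$-class. Also, $Pf_\tau^2\leq Pf_\tau=1/\kappa_m$.

Step 4 of the proof of Theorem \ref{thm:main}.(1) applies unchanged to the nonnegative supremum in Lemma \ref{lem:offset}. Take $\lambda=1/4$ and $t=4\log N$. With probability at least $1-N^{-4}$, for all $\tau$,
\[
\frac{\|\tau\|_N^2}{\kappa_m}\geq\frac1N\sum_{i\in J}f_\tau(X^i)\geq\frac3{8\kappa_m}-C\mathbf V(m+\log N)\log\frac e\delta-C\delta.
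\]
With $\delta=1/(16C\kappa_m)$ and $c$ small enough, the right-hand side is at least $1/(4\kappa_m)$.

\medskip\noindent{\bf Step 2.} Since $\mathbf V\geq1/N$, we have $4\kappa_m\leq N$ for $c\leq1/4$. So $\widetilde b_m=\widehat b_m$ on $\Omega_m$. Let $\widehat{\mathbf E}$ be the vector with entries $(NT)^{-1}\sum_i\int_0^T(\sigma\varphi_j)(X^i_s)dB^i_s$. When $\widehat{\mathbf\Psi}_m$ is invertible, Pythagoras' theorem gives
\[
\|\widehat b_m-b_I\|_N^2=\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2+\widehat{\mathbf E}^*\widehat{\mathbf\Psi}_m^{-1}\widehat{\mathbf E}.
\]
Therefore,
\[
\|\widetilde b_m-b_I\|_N^2\leq\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2+4\widehat{\mathbf E}^*\mathbf\Psi_m^{-1}\widehat{\mathbf E}+\Big(\frac{N|\widehat{\mathbf E}|^2}{L(m)}+\|b_I\|_N^2\Big)\mathbf 1_{\Omega_m^c}.
\]
As in Lemma 1 of \cite{CM}, It\^o's isometry in a basis orthonormal for $\|.\|_{f_T}$ gives $\E(\widehat{\mathbf E}^*\mathbf\Psi_m^{-1}\widehat{\mathbf E})\leq\|\sigma\|_\infty^2m\mathbf V/T$. By Jensen's inequality and the Burkholder--Davis--Gundy inequality for one path, $\E|\widehat{\mathbf E}|^4\lesssim\|\sigma\|_\infty^4L(m)^2/T^2$. Likewise, $\E\|b_I\|_N^4\leq\sup_{s\leq T}\E(b(X^1_s)^4)<\infty$. By the Cauchy--Schwarz inequality and Step 1, the last term of the display has mean at most $\mathfrak c/N$. \qed

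\end{document}
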